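\documentclass[journal,a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spn}{\operatorname{span}}
\begin{document}

\title{On Controllability and Near-controllability of Discrete-time Bilinear Systems with Many Inputs in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient condition for controllability of homogeneous discrete-time bilinear systems in any dimension $n\geq 2$, with or without drift, under two assumptions: some input value gives a nonsingular transition matrix, and the coefficient matrices span a space of dimension greater than $(n-1)(n-2)/2+1$. Such a system is controllable if and only if its matrices have no nontrivial common invariant subspace and no common block-cyclic form, and some product of transition matrices has an eigenvalue of modulus less than one. The dimension bound is sharp for every $n$. The eigenvalue condition is automatic if there is no drift or if there are more than $n(n-1)/2$ inputs. The singular case is also treated in low dimensions, which yields criteria for all two-dimensional systems with drift and all three-dimensional multi-input systems with drift. A sufficient condition for near-controllability and examples are included.
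\end{abstract}

\section{Introduction}

Bilinear systems are among the simplest nonlinear control systems, and they arise whenever an input acts by changing the coefficients of a linear model [1]. Their controllability has mostly been studied in continuous time, where Lie algebra methods are available. Much less is known in discrete time, especially when there are several inputs.

We consider the system
\begin{equation}
x(k+1)=\Big(A+\sum_{i=1}^{m}u_i(k)B_i\Big)x(k) \label{sys}
\end{equation}
where $x(k)\in\R^n$, $u_i(k)\in\R$, $n\geq 2$, and $m\geq 1$. Either $A,B_1,\ldots,B_m\in\R^{n\times n}$ are linearly independent (the system \emph{with drift}), or $A=0$ and $B_1,\ldots,B_m$ are linearly independent (the system \emph{without drift}). Put
\[
\cB=\spn\{B_1,\ldots,B_m\},\quad \cL=A+\cB,\quad \cM=\spn\cL,\quad d=\dim\cM .
\]
Thus $\cL$ is the set of transition matrices, and $d=m+1$ with drift and $d=m$ without. We call the system \emph{regular} if $\cL$ contains a nonsingular matrix.

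The classical results concern a single input: [2] gave a sufficient condition for controllability, and [3] treated an input matrix of rank one. Later, [4] obtained sufficient conditions in dimension two, and [5] derived algebraically verifiable criteria from near-controllability. The closest work is that of Tie [6], who settled the case $n=2$, $m\geq 2$. By Theorem 1 of [6], such a system with drift is controllable exactly when its matrices share no real eigenvector. By Theorem 2 of [6], the only further obstruction without drift is a common anti-diagonal form. Higher dimensions and the two-dimensional single-input case were left open there. For general $n$, de Seguins Pazzis [7, Theorem 6] proved that every matrix is a product of elements of any given affine space of codimension less than $n-1$. This implies controllability when $m>n^2-n+1$.

In this paper we extend the criteria of [6] to every dimension. Let
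\[
\delta_n=\binom{n-1}{2}+1 .
\]
Theorem 1 characterizes controllability of all regular systems with $d>\delta_n$, and its conclusion is false for $d=\delta_n$. Theorem 2 gives ranges in which fewer conditions suffice. In particular, the absence of a nontrivial common invariant subspace is by itself necessary and sufficient for regular systems with $d>n^2/2$, and for all systems with $d>n^2-2n+2$. Theorem 3 covers all systems, regular or not, with $n\in\{2,3\}$ and $d\geq n$.

The main step in [6] is to move to a state $x$ with $\cB x=\R^n$, from which any target is one step away. In our range there may be no such state. We rely instead on a dimension bound from the theory of matrix spaces of bounded rank [8--11]. We use it twice, first to exclude invariant algebraic sets and then to control the direction of the state.

Section II treats controllability and Section III near-controllability. Section IV gives examples, including those that establish sharpness, and Section V concludes the paper.

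\section{Controllability}

\textbf{Definition 1.} System (\ref{sys}) is controllable if every $\xi\in\R^n_*:=\R^n\setminus\{0\}$ can be steered to every $\eta\in\R^n_*$ by a finite, nonempty sequence of inputs.

We shall use the following conditions.
\begin{itemize}
\item[(C1)] $A,B_1,\ldots,B_m$ have no common invariant subspace in $\R^n$ other than $\{0\}$ and $\R^n$.
\item[(C2)] There is no decomposition $\R^n=V_1\oplus\cdots\oplus V_h$ into $h\geq 2$ nonzero subspaces such that $\cM V_i\subseteq V_{i+1}$ for all $i$, where $V_{h+1}=V_1$.
\item[(C3)] Some finite product of matrices of $\cL$ has an eigenvalue of modulus less than one.
\end{itemize}

For a regular system, $\cL_*$ denotes the set of nonsingular matrices of $\cL$, $X_0$ is a fixed element of $\cL_*$, and $S$ is the semigroup generated by $\cL_*$. The set $\cL_*$ is dense in $\cL$, and the nonzero multiples of its elements are dense in $\cM$.

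Algebraic sets are real, and we use these standard facts [12]. Descending chains of algebraic sets stabilize, and an algebraic set has finitely many irreducible components. An irreducible set of dimension $\kappa$ is a $\kappa$-dimensional manifold near some point, and its proper algebraic subsets have smaller dimension. The image of a nonempty Zariski open subset of an affine space under a rational map defined on it is semialgebraic, and its Zariski closure is irreducible and of the same dimension as the image.

For a linear subspace $\cK\subseteq\R^{n\times n}$, define
\[
\rho(\cK)=\max_x\dim\cK x,\quad \Omega(\cK)=\{x\mid \dim\cK x=\rho(\cK)\},\quad U(\cK)=\bigcap_{x\in\Omega(\cK)}\cK x .
\]
The set $\Omega(\cK)$ is nonempty and Zariski open.

We need six lemmas. The first is a variant of the bounds of Atkinson and Lloyd [9] and Atkinson [10] for primitive spaces of matrices. Such bounds were applied to the subspaces $\cK x$ by de Seguins Pazzis [11].

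\textbf{Lemma 1.} Let $U(\cK)=\{0\}$, and write $\rho=\rho(\cK)$ and $\Omega=\Omega(\cK)$. Then $\dim\cK\leq\binom{\rho+1}{2}$. If $\dim\cK>\binom{\rho}{2}+1$, then
\begin{itemize}
\item[(i)] for any $x_1,x_2\in\Omega$, the subspaces $\cK x$ with $x\in\Omega\cap\spn\{x_1,x_2\}$ contain a common subspace of dimension $\rho-1$;
\item[(ii)] the ranges of the matrices of $\cK$ span a subspace of dimension $\rho+1$.
\end{itemize}

A direct proof is given in the appendix. The next lemma deals with the case $U\neq\{0\}$, in which the system has an additive input at almost every state. The first part of its proof is the usual argument for reversible switched linear systems [13].

\textbf{Lemma 2.} Suppose that the system is regular, (C1) holds, and $U(\cB)\neq\{0\}$. Then there is a nonzero polynomial $f$ on $\R^n\times\R^n$ such that $\xi$ can be steered to $\eta$ whenever $f(\xi,\eta)\neq 0$.

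\textbf{Proof.} Write $U=U(\cB)$. For $X_1,\ldots,X_l\in\cL_*$ let $R_1=U$ and $R_j=U+X_jR_{j-1}$. Choose $l$ and the matrices so that $R=R_l$ has the largest possible dimension. For $X\in\cL_*$, maximality gives $U+XR=XR$, and this subspace again has maximal dimension. By induction $U\subseteq PR$ for all $P\in S$. Hence $R$ contains the nonzero subspace $\sum_{P\in S}P^{-1}U$. That subspace is invariant under $X^{-1}$, and so under $X$, for all $X\in\cL_*$. By (C1), $R=\R^n$.

Consider the sequences
\[
x_j=X_jx_{j-1}+v_j,\qquad v_j\in U,\quad j=1,\ldots,l,
\]
parametrized by $\theta=(x_0,v_1,\ldots,v_l)$. Each linear map $\theta\mapsto x_j$ is onto. Therefore the set $\Theta$ of parameters with $x_0,\ldots,x_{l-1}\in\Omega(\cB)$ is nonempty and Zariski open. For $\theta\in\Theta$ we have $v_j\in\cB x_{j-1}$, so the sequence is a trajectory of (\ref{sys}). Since $R=\R^n$, the linear map $\theta\mapsto(x_0,x_l)$ is onto. Take an affine right inverse of it whose image meets $\Theta$. The preimage of $\Theta$ under this right inverse is a nonempty Zariski open set of pairs joined by trajectories. \ $\square$

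\textbf{Lemma 3.} Let $Z\neq\R^n$ be an irreducible algebraic cone that spans $\R^n$ and whose vertex $\{v\mid Z+\R v\subseteq Z\}$ is $\{0\}$. If $\cN$ is a linear space of matrices with $I\in\cN$ and $\cN Z\subseteq Z$, then $\dim\cN\leq\delta_n$.

\textbf{Proof.} Let $\kappa=\dim Z$ and $r=\max_{x\in Z}\dim\cN x$. The irreducible set $Z$ contains the subspaces $\cN x$, $x\in Z$, and is not a subspace. Hence $1\leq r<\kappa<n$.

Take $x_0$ near which $Z$ is a $\kappa$-dimensional manifold. Since $Z$ spans $\R^n$, some $n-\kappa$ points of $Z$ span a complement $E$ of the tangent space at $x_0$. Let $\cK=\{Y\in\cN\mid YE=\{0\}\}$. Evaluation at each of these points has rank at most $r$ on $\cN$, so
\begin{equation}
\dim\cN\leq (n-1-r)r+\dim\cK . \label{count}
\end{equation}

By the inverse function theorem, $Z+E$ has an interior point, so it meets $\Omega(\cK)$. Since $\Omega(\cK)+E=\Omega(\cK)$, the set $O=Z\cap\Omega(\cK)$ is nonempty, and hence Zariski dense in $Z$. In particular $\rho(\cK)\leq r$. For $x\in O$ we have $x+U(\cK)\subseteq\cN x\subseteq Z$. By density $U(\cK)$ lies in the vertex, so $U(\cK)=\{0\}$.

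If $\rho(\cK)<r$, Lemma 1 gives $\dim\cK\leq\binom r2$. If $\rho(\cK)=r$, then $x\in\cN x=\cK x$ for all $x\in O$, so the ranges of the matrices of $\cK$ span $\R^n$. Since $n>r+1$, Lemma 1(ii) forces $\dim\cK\leq\binom r2+1$. In both cases (\ref{count}) yields
\[
\dim\cN\leq (n-1-r)r+\binom r2+1=\delta_n-\binom{n-1-r}{2}\leq\delta_n. \quad\square
\]

In Lemmas 4--6 we assume that the system is regular, that $d>\delta_n$, and that (C1) and (C2) hold. For $j\in\mathbb{Z}$ and $X\in\cL$ put
\[
g_j(X)=X_0^{-j-1}XX_0^{j}.
\]

\textbf{Lemma 4.} Let $Z\subseteq\R^n$ be an algebraic set containing a nonzero point, and let $j_0\in\mathbb{Z}$. Suppose that $g_j(X)Z=Z$ for all $X\in\cL_*$, either for all $j\geq j_0$ or for all $j\leq j_0$. Then $Z=\R^n$.

\textbf{Proof.} Let $G$ be the group generated by all $g_j(X)$ with $j\in\mathbb{Z}$ and $X\in\cL_*$.

\emph{Step 1: $Z$ is $G$-invariant.} Let $H_i$ be the Zariski closure in $GL_n(\R)$ of the group generated by those $g_j(X)$ with $j\geq i$. Then $H_{i+1}=X_0^{-1}H_iX_0\subseteq H_i$. The chain stabilizes, so by conjugation all the $H_i$ are equal, and they contain $G$. The condition $gZ\subseteq Z$ is Zariski closed in $g$, so the claim follows in the case $j\geq j_0$. The other case is symmetric.

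\emph{Step 2: $G$ acts irreducibly on $\R^n$.} The group generated by $\cL_*$ is generated by $G$ and $X_0$. It has $G$ as a normal subgroup and is irreducible by (C1). By Clifford's theorem [14], $\R^n$ is a direct sum of irreducible $G$-modules, and the powers of $X_0$ permute the isotypic components transitively. Every $X=X_0g_0(X)\in\cL_*$ permutes them as $X_0$ does, so by (C2) there is only one component. Thus $\R^n$ is a sum of $p$ copies of one irreducible module, and $\dim\spn G\leq (n/p)^2$. Since $X_0^{-1}\cM\subseteq\spn G$ and $d>\delta_n\geq\lfloor n^2/4\rfloor$, we get $p=1$.

\emph{Step 3: $G$ preserves each irreducible component $C'$ of a $G$-invariant algebraic set.} Fix $j$. As $C''$ runs over the components, the algebraic sets $\{X\in\cL\mid g_j(X)C'\subseteq C''\}$ cover $\cL_*$. One of them is therefore all of $\cL$, and taking $X=X_0$ shows that the corresponding $C''$ is $C'$.

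\emph{Step 4.} Suppose that $Z\neq\R^n$. Let $C$ be the common zero set of the highest-degree homogeneous parts of the nonzero polynomials that vanish on $Z$. It is a $G$-invariant algebraic cone different from $\R^n$. Let $Y=X_0^{-1}B_1$. For $x\in Z$, the point $x+tYx=g_0(X_0+tB_1)x$ lies in $Z$ for all but finitely many $t$, so $Yx\in C$. By Step 2, $Z$ spans $\R^n$, and hence $C$ contains a nonzero point.

Let $C'$ be a component of $C$ containing such a point. It is $G$-invariant by Step 3, and the same argument with scalar matrices shows that it is a cone. Its span and its vertex are $G$-invariant subspaces, so they are $\R^n$ and $\{0\}$ respectively. By density, $\cN=X_0^{-1}\cM$ maps $C'$ into itself. Lemma 3 gives $d\leq\delta_n$, a contradiction. \ $\square$

The next lemma establishes forward and backward accessibility in the sense of [15].

\textbf{Lemma 5.} For every $\xi\in\R^n_*$, the sets $S\xi$ and $S^{-1}\xi=\{P^{-1}\xi\mid P\in S\}$ have nonempty interior.

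\textbf{Proof.} Let $Z_k$ be the Zariski closure of $\{X_k\cdots X_1\xi\mid X_1,\ldots,X_k\in\cL_*\}$. It is irreducible, and $XZ_k\subseteq Z_{k+1}$ for $X\in\cL_*$. The dimensions are nondecreasing, hence constant from some $k_0$ on. For $k\geq k_0$ it follows that $XZ_k=Z_{k+1}$ for all $X\in\cL_*$. With $Z=X_0^{-k_0}Z_{k_0}$ this gives $Z_k=X_0^kZ$ and $g_k(X)Z=Z$ for $k\geq k_0$. By Lemma 4, $Z_{k_0}=\R^n$. So $S\xi$ contains a semialgebraic set of dimension $n$, which has an interior point.

For $S^{-1}\xi$, use the products $X_k^{-1}\cdots X_1^{-1}\xi$ and $Z=X_0^{k_0}Z_{k_0}$. Then $g_{-k-1}(X)Z=Z$ for $k\geq k_0$, and Lemma 4 applies again. \ $\square$

\textbf{Lemma 6.} For any $\xi,\eta\in\R^n_*$, the set $S\xi$ contains a nonzero multiple of $\eta$.

\textbf{Proof.} Let $O_1$ and $O_2$ be the interiors of $S\xi$ and $S^{-1}\eta$. It suffices to find a product of matrices of $\cM$ that maps a point $y\in O_1$ into $O_2$. Indeed, each factor can then be replaced by a nearby nonzero multiple of a matrix of $\cL_*$. This gives $cPy\in O_2$ with $P\in S$ and $c\neq 0$, whence $\eta/c\in S\xi$.

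If $U(\cM)\neq\{0\}$, the product exists by Lemma 2, applied to the system without drift whose set of transition matrices is $\cM$.

Let $U(\cM)=\{0\}$, and write $\rho=\rho(\cM)$ and $\Omega=\Omega(\cM)$. Then $\rho\leq n-1$, so $d>\binom\rho2+1$. Lemma 1(ii) and regularity give $\rho=n-1$. The complement of $\Omega$ has measure zero, so we can choose $y\in O_1$ with $X_0^jy\in\Omega$ for all $j\geq 0$. Each hyperplane $W_j=X_0^j\cM y$ contains $X_0^{j+1}y$, so $\Omega\cap W_j$ is dense in $W_j$.

If $\cM W_j\subseteq W_{j+1}$ for all $j\geq 0$, then $Z=W_0$ contradicts Lemma 4. Fix $j$ for which the inclusion fails. The hyperplanes $\cM x$ with $x\in\Omega\cap W_j$ are not all equal: a common value would contain $\cM W_j\supseteq X_0W_j=W_{j+1}$ and so equal $W_{j+1}$. Choose $x_1,x_2\in\Omega\cap W_j$ with $\cM x_1\neq\cM x_2$, and put $T=\cM x_1\cap\cM x_2$. Then $\dim T=n-2$, and Lemma 1(i) gives $T\subseteq\cM x$ for all $x\in\Omega\cap\spn\{x_1,x_2\}$.

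Since $\cM$ is not a union of two proper subspaces, there is $Y\in\cM$ with $Yx_1,Yx_2\notin T$. Then $\R^n=T\oplus\spn\{Yx_1,Yx_2\}$. The points
\[
v+Yx\in\cM x,\qquad v\in T,\quad x\in\Omega\cap\spn\{x_1,x_2\},
\]
are therefore dense in $\R^n$, and one of them lies in $O_2$. As $x\in X_0^j\cM y$, this gives the required product. \ $\square$

We can now prove the main result. What remains is to control the length and the sign of the state. Treating direction and length separately is classical in continuous time [16,17].

\textbf{Theorem 1.} Let system (\ref{sys}), with or without drift, be regular, and let $d>\binom{n-1}{2}+1$. The system is controllable if and only if (C1), (C2) and (C3) hold.

\textbf{Proof.} For the sufficiency, fix a unit vector $e$ and let $\Lambda=\{\lambda\mid\lambda e\in Se\}$. This is a multiplicative semigroup of nonzero real numbers.

The interior of $Se$ is invariant under $S$, and that of $S^{-1}e$ is invariant under $S^{-1}$. By Lemmas 5 and 6, both interiors meet every line through the origin. In particular $\Lambda$ contains an interval. By compactness of the unit sphere, there is $c\geq 1$ such that every unit vector $z$ admits $\mu,\nu$ with
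\[
\mu z\in Se,\qquad \nu z\in S^{-1}e,\qquad c^{-1}\leq|\mu|,|\nu|\leq c .
\]
Given $P\in S$ and a unit vector $z$, we can steer $e$ to $\mu z$, apply $P$, and return to the line $\R e$. This produces $\lambda\in\Lambda$ with
\begin{equation}
c^{-2}\|Pz\|\leq|\lambda|\leq c^{2}\|Pz\| . \label{gain}
\end{equation}
Since $\cL_*$ is unbounded, $\|Pz\|$ can be arbitrarily large. By (C3) and continuity of eigenvalues, some $P_0\in S$ has an eigenvalue of modulus less than one. Then $\|P_0^{-k}\|\to\infty$, so $\|Pz\|$ can also be arbitrarily small.

By (\ref{gain}), the additive semigroup $\{\log|\lambda|\mid\lambda\in\Lambda\}$ contains numbers $a>0>b$. It contains an interval, and hence an interval $J$ longer than $a$ and $|b|$. The translates $J+ka$ and $J+kb$, $k\geq 0$, cover $\R$. Taking squares in $\Lambda$, we obtain $(0,\infty)\subseteq\Lambda$. Consequently $Se$ is invariant under positive scalars.

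Suppose that $\Lambda=(0,\infty)$. If $y$ and $-y$ were both in $Se$, a matrix of $S$ mapping $y$ into $\R e$ would give a negative element of $\Lambda$. So $Se$ meets each line through the origin in exactly one open half-line. That half-line contains an interior point of $Se$, and by scaling it consists of interior points. Then $Se$ and $-Se$ are disjoint nonempty open sets covering the connected set $\R^n_*$, which is impossible. Hence $\Lambda=\R\setminus\{0\}$.

Now let $\xi,\eta\in\R^n_*$. By Lemma 6 there are $P_1,P_2\in S$ with $P_1\xi=\mu_1e$ and $P_2e=\mu_2\eta$. Choose $P_3\in S$ with $P_3e=(\mu_1\mu_2)^{-1}e$. Then $P_2P_3P_1\xi=\eta$.

For the necessity, no trajectory leaves a common invariant subspace, or the union $V_1\cup\cdots\cup V_h$ of a decomposition as in (C2). Moreover, a product that steers $e$ to $e/2$ has the eigenvalue $1/2$. \ $\square$

\textbf{Remark 1.} Condition (C2) holds if one of $A,B_1,\ldots,B_m$ has nonzero trace, and (C3) holds if $\det(A+\sum u_iB_i)$ has a real zero. Otherwise (C3) involves products whose length we do not bound. Its failure has a simple geometric meaning. The sufficiency proof used (C3) only to show that $S^{-1}$ is unbounded. So if (C3) fails and the other hypotheses and conditions of Theorem 1 hold, then $\|x\|_0=\sup_{P\in S\cup\{I\}}\|P^{-1}x\|$ is a norm, and it never decreases along a trajectory.

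For systems without drift or with more inputs, the criterion becomes purely algebraic.

\textbf{Theorem 2.} Consider system (\ref{sys}).
\begin{itemize}
\item[(a)] Let the system be regular. Suppose that it has no drift and $m>\delta_n$, or that $m>n(n-1)/2$. Then it is controllable if and only if (C1) and (C2) hold.
\item[(b)] If the system is regular and $d>n^2/2$, then it is controllable if and only if (C1) holds.
\item[(c)] If $d>n^2-2n+2$, then the system is controllable if and only if (C1) holds.
\end{itemize}

\textbf{Proof.} (a) In both cases $d>\delta_n$, so it is enough to find a singular matrix in $\cL$. Without drift, $0\in\cL$. If $m>n(n-1)/2$, a dimension count shows that $X_0^{-1}\cB$ contains a nonzero symmetric matrix $Y$. For a nonzero eigenvalue $\lambda$ of $Y$, the matrix $X_0(I-Y/\lambda)\in\cL$ is singular.

(b) We have $m\geq d-1\geq\lfloor n^2/2\rfloor>n(n-1)/2$. In a decomposition as in (C2), regularity forces $\dim V_i=n/h$ for all $i$, so that $d\leq n^2/h$. Hence (C2) holds and (a) applies.

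(c) By the theorem of Atkinson and Lloyd [18], a linear space of singular real $n\times n$ matrices of dimension greater than $n^2-2n+2$ has a common nonzero null vector or has all its ranges in one hyperplane. So (C1) implies regularity, and (b) applies because $n^2-2n+2\geq n^2/2$. The necessity of (C1) does not use regularity. \ $\square$

\textbf{Remark 2.} For $n=2$, part (c) gives Theorem 1 of [6], and parts (a) and (c) give Theorem 2 of [6]. Here one uses that a linear space of singular $2\times 2$ matrices has a common null vector or all its ranges in one line, so that it violates (C1).

In dimension three, systems that are not regular can be controllable, and one more condition is needed:
\begin{itemize}
\item[(C4)] Every vector of $\R^n$ lies in the range of some matrix of $\cL$.
\end{itemize}

\textbf{Theorem 3.} If $n=2$ and $d\geq 2$, system (\ref{sys}) is controllable if and only if (C1)--(C3) hold. If $n=3$ and $d\geq 3$, it is controllable if and only if (C1)--(C4) hold. These cases include all systems with drift for which $n=2$, $m\geq 1$ or $n=3$, $m\geq 2$.

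\textbf{Proof.} The necessity of (C1)--(C3) is shown as in Theorem 1, and that of (C4) is clear. Since $\delta_2=1$ and $\delta_3=2$, Theorem 1 and Remark 2 leave only the sufficiency for $n=3$ when $\cM$ consists of singular matrices.

By the classification of spaces of rank at most two [9,10], such a space has a common nonzero null vector, or has all its ranges in one plane, or maps a plane into a line, or equals $F_1\,\mathfrak{so}(3)F_2$ with $F_1,F_2$ nonsingular. Here $\mathfrak{so}(n)$ denotes the skew-symmetric matrices. The first two cases violate (C1).

In the last case $\cM=F\,\mathfrak{so}(3)$ with $F=F_1F_2^{-T}$, so the transitions are $x\mapsto F(w\times x)$. With drift, $w$ ranges over a plane $a^Tw=1$. Then $Fa$ lies in no range, contrary to (C4). Without drift, $\cL x=F(x^\perp)$ for all $x\neq 0$. We can then go from $\xi$ to a nonzero vector of $F(\xi^\perp)$ orthogonal to $F^{-1}\eta$, and from there to $\eta$.

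It remains to treat a space that maps a plane into a line. By (C1) the line is not contained in the plane. In suitable coordinates $(y,t)\in\R^2\times\R$, the transitions are
\[
(y,t)\mapsto(tp,\ q^Ty+st),
\]
and we identify the matrices of $\cL$ with the triples $(p,q,s)$. The vectors $p$ form an affine subspace whose scalar multiples cover $\R^2$, by (C4). So $p$ takes every value in $\R^2$. We restrict the inputs to an affine section $p\mapsto(p,\ q_0+Qp,\ s_0+\sigma^Tp)\in\cL$ such that
\begin{equation}
\operatorname{rank}[\,q_0\ \ Q\,]=2,\qquad (s_0,\sigma)\neq 0,\qquad (q_0,s_0)\neq 0 . \label{sec}
\end{equation}
To see that one exists, note that the sections form an affine space and that each requirement is Zariski open. It therefore suffices to meet them separately. By (C1), two members of $\cL$ have independent $q$. After a perturbation they have different $p$, and so they lie on a section. By (C2), some member has $s\neq 0$. Finally, since $d\geq 3$, some nonzero member has $p=0$.

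From a state $(y,t)$ with $t\neq 0$, the choice $p=y'/t$ leads to $(y',\alpha^Ty'+\beta)$, where $y'$ is arbitrary and
\[
\alpha=\sigma+Q^Ty/t,\qquad \beta=q_0^Ty+s_0t .
\]
We first steer the initial state to one with $t\neq 0$ and $\alpha\neq 0$. A state $(y,0)$ with $y\neq 0$ can be moved to some $(0,t)$ with $t\neq 0$, and there $(\alpha,\beta)=(\sigma,s_0t)\neq 0$. A state with $t\neq 0$ and $(\alpha,\beta)=0$ can be moved to some $(y',0)$ with $y'\neq 0$. If $t\neq 0$, $\alpha=0$ and $\beta\neq 0$, then all states $(y',\beta)$ are reachable, and one of them has $\alpha\neq 0$ because $Q\neq 0$.

Fix a reachable state with $t\neq 0$ and $\alpha\neq 0$. A target $(y^*,t^*)\neq 0$ is reached in one step from $(y',\tau)$, $\tau\neq 0$, if
\begin{equation}
(q_0+Qy^*/\tau)^Ty'=t^*-\sigma^Ty^*-s_0\tau . \label{pre}
\end{equation}
By the rank condition in (\ref{sec}), there is a line $D\subset\R^2$ through the origin such that, for every $y^*\notin D$, the vectors $\alpha$ and $q_0+Qy^*/\tau$ are independent for some $\tau\neq 0$. We can then solve (\ref{pre}) together with $\alpha^Ty'+\beta=\tau$. So every target with $y^*\notin D$ is reachable.

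For the other targets it suffices to solve (\ref{pre}) with $y'\notin D$. If $q_0=0$ and $y^*=0$, take $\tau=t^*/s_0$ and any $y'\notin D$. Otherwise $(q_0,Qy^*)\neq 0$ by (\ref{sec}). If also $(s_0,\,t^*-\sigma^Ty^*)\neq 0$, then for suitable $\tau$ the solutions of (\ref{pre}) form a line that misses the origin, so one of them is outside $D$. In the remaining case $s_0=0$ and $t^*=\sigma^Ty^*$. The target is then reached from $(0,1)$, which is itself reachable by the preceding case. \ $\square$

\section{Near-controllability}

An invariant set of measure zero destroys controllability, although almost all states may still be joined to one another. The following notion, used in [5,6], describes this situation.

\textbf{Definition 2.} System (\ref{sys}) is nearly controllable if there are sets $\mathcal{E},\mathcal{F}\subset\R^n$ of Lebesgue measure zero such that every $\xi\notin\mathcal{E}$ can be steered to every $\eta\notin\mathcal{F}$.

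Theorem 4 of [6] shows that the two-dimensional anti-diagonal system with two inputs is nearly controllable. This extends to every dimension as follows.

\textbf{Theorem 4.} Let system (\ref{sys}) be regular, let $m>n(n-1)/2$, and let (C1) hold. Then the system is nearly controllable, with $\mathcal{E}$ and $\mathcal{F}$ algebraic. It fails to be controllable if and only if $n$ is even and one change of basis brings all of $A,B_1,\ldots,B_m$ to the form
\begin{equation}
\begin{bmatrix}0&*\\ *&0\end{bmatrix} \label{anti}
\end{equation}
with square blocks of order $n/2$.

\textbf{Proof.} If $U(\cB)=\{0\}$, then $\rho(\cB)\leq n-1$, and Lemma 1 gives $m\leq n(n-1)/2$. So $U(\cB)\neq\{0\}$, and Lemma 2 provides a polynomial $f$. Choose $z$ such that neither $f(\cdot,z)$ nor $f(z,\cdot)$ is identically zero, and let $\mathcal{E}$ and $\mathcal{F}$ be their zero sets. Every $\xi\notin\mathcal{E}$ can be steered through $z$ to every $\eta\notin\mathcal{F}$.

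By Theorem 2(a), the system is uncontrollable exactly when (C2) fails. In that case all $V_i$ have dimension $n/h$, and $n(n-1)/2<m\leq n^2/h$ with $h\leq n$ forces $h=2$. \ $\square$

\section{Examples}

The first example applies the criterion. The others show that the bounds and the assumptions cannot be relaxed.

\textbf{Example 1.} Let $n=3$, let $A$ be the matrix of a cyclic permutation of the three coordinates, and let $B_1=\operatorname{diag}(1,2,3)$ and $B_2=\operatorname{diag}(1,0,-1)$. The invariant subspaces of $B_1$ are coordinate subspaces, so (C1) holds. Since $\operatorname{tr}B_1\neq 0$ and $\det(A+uB_1)=1+6u^3$, Remark 1 gives (C2) and (C3). By Theorem 1 the system is controllable, although $\cB x\neq\R^3$ at every state.

\textbf{Example 2.} We show that Theorem 1 fails for $d=\delta_n$. Let $n\geq 3$, write $x=(y,t)\in\R^{n-1}\times\R$, and put $\varphi(x)=\|y\|^2-t^2$. Let $X_0$ act on $(y_1,t)$ by
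\[
\frac13\begin{bmatrix}5&4\\4&5\end{bmatrix}
\]
and fix the other coordinates. It preserves $\varphi$ and has the eigenvalue $1/3$. Take the transition matrices
\[
X=X_0\big(sI+\operatorname{diag}(K,0)\big),\qquad K\in\mathfrak{so}(n-1),
\]
where either $s=1$ (with drift) or $s$ is free (without drift). Both systems are regular, have $d=\delta_n$, and satisfy (C3).

Suppose that $\cM V\subseteq V'$ for nonzero proper subspaces $V,V'$ of equal dimension. Then $V'=X_0V$, and $V$ is invariant under all $\operatorname{diag}(K,0)$. So $V$ is the hyperplane $t=0$ or the $t$-axis. These have different dimensions and $X_0$ preserves neither. Hence (C1) and (C2) hold. However,
\[
\varphi(Xx)=s^2\varphi(x)+\|Ky\|^2,
\]
so the set $\{\varphi\geq 0\}$ is invariant, and neither system is even nearly controllable. For $n=2$, a counterexample with $d=\delta_2=1$ is given by $A=0$ and $B_1$ the rotation through $\pi/3$.

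\textbf{Example 3.} Let $\cL=I+\mathfrak{so}(n)$, the standard affine space of nonsingular matrices of dimension $n(n-1)/2$ (see [19]). Then $d>\delta_n$, and (C1) and (C2) hold. Since $\|Xx\|\geq\|x\|$ for all $X\in\cL$, the system is not nearly controllable. So (C3) cannot be omitted from Theorem 1, and the bound $m>n(n-1)/2$ in Theorems 2(a) and 4 is sharp for systems with drift.

\textbf{Example 4.} For even $n$, let $\cL$ consist of all matrices (\ref{anti}). The system is regular and satisfies (C1), and $d=n^2/2$. By Theorem 4 it is nearly controllable but not controllable. So Theorem 2(b) is sharp for even $n$, and Theorem 2(c) is sharp for $n=2$.

\textbf{Example 5.} For $n\geq 3$, let $\cL$ consist of the matrices whose first $n-2$ rows are arbitrary and whose last two rows are $e_1^T$ and $ue_1^T$, $u\in\R$, where $e_1,\ldots,e_n$ is the standard basis. Then $d=n^2-2n+2$. We have $e_1\in\cM x$ for every $x\neq 0$, and $\cM e_1=\R^n$, so (C1) and (C2) hold. All the matrices are singular, so (C3) holds. But $e_n$ lies in the range of none of them, and the system is uncontrollable. Thus Theorem 2(c) is sharp, regularity cannot be omitted from Theorem 1 when $n\geq 3$, and (C4) cannot be omitted from Theorem 3.

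\section{Conclusions}

For regular discrete-time bilinear systems whose matrices span a space of dimension greater than $\binom{n-1}{2}+1$, there are exactly three obstructions to controllability: an invariant subspace, a block-cyclic form, and a norm that never decreases along trajectories. At the bound itself a fourth obstruction, an invariant cone, appears. Regularity was removed for $d>n^2-2n+2$ and, with one additional condition when $n=3$, for $n\leq 3$ and $d\geq n$. We have not treated the remaining singular systems. It would also be useful to have a finite test for (C3) in the only case of Theorem 1 where one is needed, namely for systems with drift that have $\delta_n\leq m\leq n(n-1)/2$ and no singular transition matrix.

\section{Appendix}

\textbf{Proof of Lemma 1.} We begin with an observation that goes back to Flanders [8]:
\begin{equation}
x\in\Omega,\quad Y\in\cK,\quad Yx=0\quad\Longrightarrow\quad Y\R^n\subseteq\cK x . \label{fl}
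\end{equation}
Indeed, let $Y_1x,\ldots,Y_\rho x$ be a basis of $\cK x$, with $Y_i\in\cK$. For $y\in\R^n$ and $t\neq 0$, the $\rho+1$ vectors $Y_i(x+ty)$ and $Yy=t^{-1}Y(x+ty)$ lie in $\cK(x+ty)$, so they are dependent. Letting $t\to 0$ gives $Yy\in\cK x$.

Next, if all ranges of the matrices of a subspace $\cK'\subseteq\cK$ lie in a subspace $T$ of dimension $\tau$, then
\begin{equation}
\dim\cK'\leq\binom\tau2 . \label{ind}
\end{equation}
This is clear for $\tau=0$. For $\tau>0$, the assumption $U(\cK)=\{0\}$ gives $x\in\Omega$ such that $T'=T\cap\cK x$ has dimension at most $\tau-1$. The map $Y\mapsto Yx$ sends $\cK'$ into $T'$, and by (\ref{fl}) the matrices in its kernel have their ranges in $T'$. By induction $\dim\cK'\leq\tau-1+\binom{\tau-1}{2}=\binom\tau2$.

Now fix $x_1,x_2\in\Omega$. Let $T$ be the intersection of the subspaces $\cK x$ over $x\in\Omega\cap\spn\{x_1,x_2\}$, and let $\tau=\dim T\leq\rho$. Put
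\[
\cK_1=\{Y\in\cK\mid Yx_1=0\},\qquad \cK_2=\{Y\in\cK_1\mid Yx_2=0\}.
\]
Let $Y\in\cK_1$ and $x=ax_1+bx_2\in\Omega$. If $b\neq 0$, then $Yx_2=b^{-1}Yx\in\cK x$. If $b=0$, then $Yx_2\in\cK x$ by (\ref{fl}). Hence $\cK_1x_2\subseteq T$. By (\ref{fl}) again, the ranges of the matrices of $\cK_2$ lie in $T$. With (\ref{ind}) we obtain
\[
\dim\cK\leq\rho+\tau+\binom\tau2=\rho+\binom{\tau+1}{2}.
\]
If $\rho=0$ there is nothing to prove. Otherwise $U(\cK)=\{0\}$ allows us to choose $x_1,x_2$ with $\tau\leq\rho-1$, which gives $\dim\cK\leq\binom{\rho+1}{2}$. If $\tau\leq\rho-2$ for some pair, then $\dim\cK\leq\rho+\binom{\rho-1}{2}=\binom\rho2+1$. This proves the first assertion and (i).

For (ii), the inequalities $\binom\rho2+1<\dim\cK\leq\binom{\rho+1}{2}$ give $\rho\geq 2$. Choose $x_1,x_2\in\Omega$ such that $W_1=\cK x_1$ and $W_2=\cK x_2$ are different. By (i), $W_1\cap W_2$ has dimension $\rho-1\geq 1$, and $W_1+W_2$ has dimension $\rho+1$. The points $x\in\Omega$ with $W_1\cap W_2\not\subseteq\cK x$ form a Zariski open set, which is nonempty because $U(\cK)=\{0\}$. For such $x$, by (i), $\cK x\cap W_1$ and $\cK x\cap W_2$ are hyperplanes of $\cK x$. They are different, since otherwise both would equal $W_1\cap W_2$. Hence $\cK x\subseteq W_1+W_2$, and by density this holds for every $x\in\R^n$. \ $\square$

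\end{document}
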